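# Sharp Sample Threshold for Source Enumeration in Large-Scale Arrays With Multistage Adaptive Combining

Claude

*Autonomous unpublished manuscript*

***Abstract*—To count sources whose eigenvalues exceed the noise power by a factor $1+\theta$, a fully digital array of $m$ antennas needs about $m^2/\theta^2$ complex samples. This is the well-known eigenvalue detection limit. We determine the corresponding limit for a receiver that may digitize any number of linear combinations of each snapshot and may redesign its combiners in $L$ stages. We assume Gaussian sources in white Gaussian noise, arbitrary unknown steering vectors, a bounded number of sources, fixed $\theta$ and $L$, and $\mathcal O(m)$ snapshots. The sharp threshold for consistent enumeration is then $T_L(\theta)\,m^2/\theta^2$ samples, where $T_L$ obeys an explicit scalar recursion. It satisfies $T_1=1$, $T_2(\theta)<0.29$, and $T_L(\theta)\sim 1/(4L(1+\theta)^2)$ as $L\to\infty$. Hence, combining without feedback saves nothing, whereas enough feedback saves an arbitrarily large factor. The threshold is attained by repeatedly retaining the top eigenvectors of the sample covariance matrix, even though its spectrum need not show any outlier before the last stage. The matching lower bound holds for all $L$-stage receivers.**

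***Index Terms*—Adaptive antenna array, adaptive sensing, contiguity, phase transition, random matrix theory, source enumeration.**

## I. Introduction

Subspace methods for direction finding and beamforming require the number of sources as an input. In a large array, acquiring the data from which this number is inferred is expensive, because every sample must be converted, transported, and stored. Analog combiners are therefore often placed in front of the converters [1]. This raises a basic question: how many digitized samples does source enumeration require?

Standard enumerators work with the eigenvalues of the sample covariance matrix. They include the information-theoretic criteria of Wax and Kailath [2] and their refinements for the general asymptotic regime, in which the numbers of antennas $m$ and snapshots $n$ grow proportionally [3]–[5]. Huang *et al.* [6] derived a Bayesian information criterion for this regime by recomputing the Hessian in a Gaussian approximation of the posterior.

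All these methods meet the same barrier. A source with eigenvalue $(1+\theta)\tau$, where $\tau$ is the noise power, produces an outlying sample eigenvalue only if $\theta>\sqrt{m/n}$ [7], [8]. Below this point, the missed-detection analysis of [6] returns probability one. When the steering vector is unstructured, no other method is consistent there either [9], [10]. In terms of the number $N=mn$ of complex samples, the barrier reads
$$N>m^2/\theta^2. \tag{1}$$
However, (1) describes a receiver that does not adapt its measurements to what it has seen.

Adaptive measurement is known to help for sparse signals. Distilled sensing repeatedly discards unpromising coordinates [11], and related gains exist for sparse correlations [12], although there are strong limitations as well [13]. For dense principal components, error rates are known for random projections [14] and for two adaptive measurements per observation [15]. Lower bounds are also known for adaptive queries to one fixed matrix [16], a setting in which the same noise can be probed repeatedly. To our knowledge, these works neither locate the enumeration threshold of an adaptive receiver nor show that it lies below (1). A gain is not obvious, since an unstructured steering vector has no preferred coordinates and the spectrum below (1) looks like that of noise.

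In this paper, we find the threshold for every fixed number $L$ of stages. For fixed $\theta$, boundedly many sources, arbitrary unknown steering vectors, and $n=\mathcal O(m)$, the right-hand side of (1) is multiplied by an explicit constant $T_L(\theta)$. At $\theta=1$, one round of feedback divides the number of samples by $7.1$, and three rounds divide it by $29.7$. As $T_L\to0$, no positive fraction of (1) is a limit for adaptive arrays. What is saved is samples and not snapshots: the later stages digitize few outputs for a longer time.

The scheme is a spectral counterpart of distilled sensing. It exploits the known bias of bulk sample eigenvectors toward a weak source [17], [18]. The main work lies in the lower bound, where we follow the posterior of the steering vector through the stages. We use the conditional second moment method [10] and the intrinsic freeness theorem of Bandeira, Boedihardjo, and van Handel [19]. The posterior precision matrix has the form of a Bethe Hessian [20], which has recently been used for nonadaptive multiview models [21], [22], and the way we bound it is related to Lehner's formula [23]. The new ingredient is a scalar invariant of this matrix that controls every possible choice of combiners in the next stage.

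Section II formulates the problem, and Section III describes the scheme. Section IV establishes the threshold, Section V evaluates it, and Section VI concludes. The random matrix arguments are given in the Appendices.

## II. Problem Formulation

An array of $m$ antennas receives the independent snapshots
$$\boldsymbol x_t=\boldsymbol A\boldsymbol s_t+\boldsymbol w_t,\qquad t=1,2,\dots \tag{2}$$
where $\boldsymbol s_t\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol R_s)$ and $\boldsymbol w_t\sim\mathcal{CN}(\boldsymbol 0,\tau\boldsymbol I)$ are independent. The matrix $\boldsymbol A\in\mathbb C^{m\times d}$ has full column rank and is otherwise arbitrary, and $\boldsymbol R_s\succ0$. The covariance matrix $\boldsymbol R=\boldsymbol A\boldsymbol R_s\boldsymbol A^H+\tau\boldsymbol I$ has $d$ eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ above $\tau$. We call the numbers $\lambda_i/\tau-1$ the *strengths*.

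Fix $\bar d\ge1$ and $\theta>0$. Let $\mathcal C(\theta)$ be the class of all such models with $0\le d\le\bar d$ and all strengths at least $\theta$. The quantities $d,\boldsymbol A,\boldsymbol R_s,\tau$ are unknown.

At snapshot $t$, the receiver applies a combiner $\boldsymbol W_t\in\mathbb C^{m\times r_t}$, with $1\le r_t\le m$, and records the $r_t$ samples $\boldsymbol W_t^H\boldsymbol x_t$ without quantization. The rest of the snapshot is lost. We may take the columns of $\boldsymbol W_t$ to be orthonormal, and we write
$$\boldsymbol P_t=\boldsymbol W_t\boldsymbol W_t^H,\qquad \boldsymbol y_t=\boldsymbol P_t\boldsymbol x_t .$$

An *$L$-stage scheme* acquires its snapshots in $L$ batches. The length of a batch and all its combiners, which may differ from snapshot to snapshot, are arbitrary measurable functions of the earlier batches and of internal randomness. The scheme thus uses $L-1$ rounds of feedback, and it finally outputs an estimate $\hat d$. It has *budget* $(\rho,B)$ if, for every realization, the total numbers of samples and snapshots satisfy
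$$N=\sum_t r_t\le\rho\,\frac{m^2}{\theta^2},\qquad n\le Bm. \tag{5}$$
A sequence of schemes is *consistent* if $\sup_{\mathcal C(\theta)}\mathrm{Prob}(\hat d\ne d)\to0$ as $m\to\infty$. Our task is to find the smallest $\rho$ that allows consistency for some constant $B$.

Throughout, $\|\cdot\|$ is the spectral norm and $\mathrm{tr}$ is the unnormalized trace. The abbreviation w.h.p. means with probability tending to one, uniformly in the parameters that are not fixed.

## III. Multistage Beamspace Method for Source Enumeration

### A. Gain of One Stage

Consider $n$ snapshots in a beamspace of dimension $D$, with $D/n\to\gamma\in(0,\infty)$. Normalize $\tau=1$, and write the covariance as $\boldsymbol I+\boldsymbol U\boldsymbol\Theta\boldsymbol U^H$, where $\boldsymbol U^H\boldsymbol U=\boldsymbol I_d$ and $\boldsymbol\Theta$ is the diagonal matrix of strengths. Let $\boldsymbol S$ be the sample covariance matrix. Let $\hat\tau$ be the mean of its $D-\bar d$ smallest eigenvalues, and put $\lambda_+=(1+\sqrt\gamma)^2$.

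*Proposition 1:* Suppose that all strengths are at least $\vartheta>0$, and let $\omega=\vartheta/\sqrt\gamma$.

(a) If $\omega<1$, then for every $\eta\in(0,1)$ there is $\varepsilon\in(0,1)$ such that the projector $\boldsymbol\Pi$ onto the top $\lfloor\varepsilon D\rfloor$ eigenvectors of $\boldsymbol S$ satisfies, w.h.p.,
$$\boldsymbol U^H\boldsymbol\Pi\boldsymbol U\succeq(1-\eta)\,\varepsilon\,\frac{1+\vartheta}{(1-\omega)^2}\,\boldsymbol I_d. \tag{6}$$

(b) If $\omega>1$, fix $\lambda_0$ with $\lambda_+<\lambda_0<(1+\vartheta)(1+\gamma/\vartheta)$. Then, w.h.p., exactly $d$ eigenvalues of $\boldsymbol S$ exceed $\lambda_0\hat\tau$. The projector onto their eigenvectors satisfies $\boldsymbol U^H\boldsymbol\Pi\boldsymbol U\succeq a\boldsymbol I_d$ for a constant $a>0$.

The proof is in Appendix A. A random subspace of dimension $\varepsilon D$ retains a fraction $\varepsilon$ of each source. By (6), the top eigenspace retains $(1+\vartheta)/(1-\omega)^2$ times as much. The cost (1) depends only on the strength per dimension, so the remaining problem is cheaper by the square of this factor.

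### B. Proposed Scheme

To balance the stages, take parameters $\omega_1,\dots,\omega_L$ and define
$$k_0=\frac1{1+\theta},\qquad k_j=k_{j-1}(1-\omega_j)^2. \tag{7}$$
As shown in Section IV-B, $1/k_j$ is a guaranteed gain in strength per dimension after stage $j\ge1$. In units of $m^2/\theta^2$, the first stage costs $\omega_1^2$, and stage $j\ge2$ costs $\omega_j^2k_{j-1}^2$. The last stage must reach $\omega_L=1$. We therefore set
$$T_L(\theta)=\min\Big\{\omega_1^2+\sum_{j=2}^L\omega_j^2k_{j-1}^2:\ \omega_1,\dots,\omega_{L-1}\in[0,1],\ \omega_L=1\Big\}. \tag{8}$$

Minimizing from the last stage backward gives a scalar recursion. With
$$F(v)=\min_{0\le\omega\le1}\{\omega^2+(1-\omega)^4v\},\qquad v_1=1,\qquad v_{l+1}=F(v_l), \tag{9}$$
we have
$$T_1(\theta)=1,\qquad T_L(\theta)=F\Big(\frac{v_{L-1}}{(1+\theta)^2}\Big)\quad(L\ge2). \tag{10}$$

For $v>0$, the minimizer in (9) is the root $\omega\in(0,1)$ of $\omega=2v(1-\omega)^3$, and $F(v)=\omega(1+\omega)/2$. The function $F$ is continuous and increasing, with $F(v)<v$ and $F(v)=v-4v^2+\mathcal O(v^3)$. Hence $v_l\downarrow0$ and $1/v_{l+1}-1/v_l\to4$. It follows that $T_L$ decreases in $L$, that $T_L(\theta)\le v_L$, and that
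$$T_L(\theta)\sim\frac1{4L(1+\theta)^2}\qquad(L\to\infty). \tag{11}$$

The scheme is summarized in Table I. It uses $\theta$ and $\bar d$, but not $\tau$.

**TABLE I. Proposed $L$-Stage Scheme**

| Step | Operation |
|---|---|
| 1 | Fix a small $\eta>0$. Take the minimizing $\omega_1,\dots,\omega_{L-1}$ in (8), and $\omega_L=1+\eta$. Set $\boldsymbol W=\boldsymbol I_m$, $D_0=m$, $\vartheta_0=\theta$. |
| 2 | In stage $j$, record $n_j=\lceil\omega_j^2D_{j-1}/\vartheta_{j-1}^2\rceil$ new snapshots through $\boldsymbol W$, and form their sample covariance matrix. |
| 3 | If $j<L$, take $\varepsilon_j$ from Proposition 1(a). Let $\boldsymbol E$ hold the top $D_j=\lfloor\varepsilon_jD_{j-1}\rfloor$ eigenvectors. Set $\boldsymbol W\leftarrow\boldsymbol W\boldsymbol E$ and $\vartheta_j=(1-\eta)\varepsilon_j\vartheta_{j-1}(1+\vartheta_{j-1})/(1-\omega_j)^2$. Go to Step 2 for stage $j+1$. |
| 4 | If $j=L$, let $\hat d$ be the number of eigenvalues above $\lambda_0\hat\tau$, as in Proposition 1(b). |

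## IV. Performance Analysis

### A. Sharp Threshold

*Theorem 1:* Fix $\theta>0$, $\bar d\ge1$, and $L\ge1$.

(a) If $\rho>T_L(\theta)$, then there are $\eta$ and $B$ such that, for large $m$, the scheme of Table I has budget $(\rho,B)$, and it is consistent. W.h.p., it also yields a $d$-dimensional beamspace in which all $d$ strengths exceed a positive constant.

(b) If $\rho<T_L(\theta)$, then, for every $B$, no sequence of $L$-stage schemes with budget $(\rho,B)$ is consistent. More precisely, if the false-alarm probability under pure noise tends to zero, then the probability of missed detection tends to one along a sequence of single-source models in $\mathcal C(\theta)$.

Part (b) follows from a stronger statement. Let $\mathcal H_0$ be the hypothesis $\boldsymbol R=\boldsymbol I$. Let $\mathcal H_1$ be the hypothesis $\boldsymbol R=\boldsymbol I+\theta\boldsymbol u\boldsymbol u^H$, where $\boldsymbol u\sim\mathcal{CN}(\boldsymbol0,\boldsymbol I/m)$ is drawn once.

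*Theorem 2:* Fix $\theta$, $L$, $B$, and $\rho<T_L(\theta)$, and consider any sequence of $L$-stage schemes with budget $(\rho,B)$. Every sequence of events determined by the data whose probability vanishes under $\mathcal H_0$ also has vanishing probability under $\mathcal H_1$. Moreover, for every unit vector $\boldsymbol b$ computed from the data, $m|\boldsymbol b^H\boldsymbol u|^2$ is bounded in probability under $\mathcal H_1$.

Thus, below the threshold, no beamformer achieves an array gain that grows with $m$. Above it, the attainable gain is proportional to $m$.

*Remark:* Suppose that only $\beta m$ receiver chains exist, with $0<\beta\le1$. Restricting the array to a uniformly random subspace of that dimension multiplies each strength by $\beta+o(1)$. Theorem 1(a) then gives consistency for $\rho>T_L(\beta\theta)$. In particular, $\rho>v_L$ suffices however small $\beta$ is. We do not claim that $T_L(\beta\theta)$ is optimal under this extra constraint.

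### B. Consistency of the Proposed Scheme

*Proof of Theorem 1(a):* Each stage uses new snapshots, and the noise remains white behind an orthonormal combiner. Proposition 1 therefore applies conditionally on the past. Projection by $\boldsymbol\Pi$ turns strengths of at least $\vartheta$ into strengths of at least $\vartheta\,\lambda_{\min}(\boldsymbol U^H\boldsymbol\Pi\boldsymbol U)$. By induction, all $d$ strengths after stage $j<L$ are w.h.p. at least $\vartheta_j$. Since $\omega_L>1$, Proposition 1(b) gives $\hat d=d$ and the asserted beamspace.

It remains to count the samples. Stage $j$ uses at most $\omega_j^2(D_{j-1}/\vartheta_{j-1})^2+m$ of them. We have $D_0/\vartheta_0=m/\theta$. Keeping the factor $1+\vartheta_{j-1}$ for $j=1$ and bounding it below by one afterward, we obtain
$$\frac{D_j}{\vartheta_j}\le(1-\eta)^{-j}k_j\frac m\theta\qquad(1\le j<L).$$
Consequently,
$$N\le(1+\eta)^2(1-\eta)^{-2L}\,T_L(\theta)\frac{m^2}{\theta^2}+Lm.$$
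This is within the budget for small $\eta$ and large $m$. Each $\vartheta_j$ is a positive constant, so $n=\mathcal O(m)$. ∎

### C. Lower Bound for Arbitrary Schemes

We approximate the posterior of $\boldsymbol u$ by a law $\pi_{\boldsymbol K}=\mathcal{CN}(\boldsymbol0,\boldsymbol K^{-1}/m)$. The smallest eigenvalue of $\boldsymbol K$ does not by itself control the next stage, because a single snapshot of high rank can create a much smaller eigenvalue. The following invariant accounts for this effect. For $0\le z<\lambda_{\min}(\boldsymbol K)$, put
$$\Psi_{\boldsymbol K}(z)=\frac\theta m\,\mathrm{tr}\big[(\boldsymbol K-z\boldsymbol I)^{-1}-\boldsymbol K^{-1}\big]. \tag{12}$$
We call $(\boldsymbol K,k)$ *admissible* if
$$0<k\le k_0,\qquad \boldsymbol K\succ k\boldsymbol I,\qquad \Psi_{\boldsymbol K}(k)\le1.$$
Since $\Psi_{\boldsymbol I}(k_0)=1$, the pair $(\boldsymbol I,k)$ is admissible for every $0<k\le k_0$.

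For sequences of probability laws, write $\mathbb P\lhd\mathbb Q$ if, for every $\epsilon>0$, there are $M$ and $m_0$ such that
$$\mathbb P(E)\le\epsilon+M\,\mathbb Q(E)\quad\text{for all events }E\text{ and all }m\ge m_0. \tag{13}$$
This relation is transitive. It is preserved when the same Markov kernel is applied to both sides.

*Proposition 2:* Fix $\theta,B,\delta>0$. Let $(\boldsymbol K,k)$ be admissible, with $k\ge\delta$ and $\|\boldsymbol K\|\le1+\theta B$. Let $\boldsymbol P_1,\dots,\boldsymbol P_n$ be deterministic projectors with $n\le Bm$, and put $c=\theta^2\sum_tr_t/m^2$. Let $\omega\in[\delta,1-\delta]$ satisfy one of the conditions

(i) $\boldsymbol K=\boldsymbol I$, $k=k_0$, and $c+\delta\le\omega^2$;

(ii) $c+\delta\le\omega^2k^2$.

Put $k'=k(1-\omega)^2$. Then there is a matrix $\boldsymbol K^+$, a function of $\boldsymbol y=(\boldsymbol y_1,\dots,\boldsymbol y_n)$, such that $(\boldsymbol K^+,k')$ is always admissible, $\|\boldsymbol K^+\|\le\max\{1,\|\boldsymbol K\|+\theta n/m\}$, and $\mathbb P\lhd\mathbb Q$ for the following laws of $(\boldsymbol u,\boldsymbol y)$.

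- Under $\mathbb P$, $\boldsymbol u\sim\pi_{\boldsymbol K}$, and $\boldsymbol y$ is generated with $\boldsymbol R=\boldsymbol I+\theta\boldsymbol u\boldsymbol u^H$.
- Under $\mathbb Q$, $\boldsymbol y$ is generated with $\boldsymbol R=\boldsymbol I$, and then $\boldsymbol u\sim\pi_{\boldsymbol K^+}$.

The constants $M$ and $m_0$ in (13) depend only on $\epsilon,\theta,B,\delta$.

The proof occupies Appendices B and C. The proposition says that no combiners improve on the recursion (7).

*Proof of Theorem 2:* Choose $\delta_0>0$ with $\rho+L\delta_0<T_L(\theta)$. Let $c_j$ be $\theta^2/m^2$ times the number of samples in stage $j$. It is determined before that stage begins. Define
$$\omega_1=\sqrt{c_1+\delta_0},\qquad\omega_j=\frac{\sqrt{c_j+\delta_0}}{k_{j-1}}\quad(j\ge2),$$
with $k_j$ given by (7).

All $\omega_j$ are less than one. Indeed, if $j$ were the first index with $\omega_j\ge1$, then (8) would give
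$$\sum_{i\le j}(c_i+\delta_0)\ge T_j(\theta)\ge T_L(\theta),$$
contradicting $\sum_ic_i\le\rho$. This reasoning holds at every point of the compact simplex $\{c_i\ge0,\ \sum_ic_i\le\rho\}$. Hence there is a constant $\delta\in(0,\delta_0]$ such that $\omega_j\in[\delta,1-\delta]$ and $k_j\ge\delta$ for all $j$ and every realization.

Let $\mathcal D_j$ consist of the internal randomness and the data of the first $j$ stages. Set $\boldsymbol K_0=\boldsymbol I$. Given $\mathcal D_{j-1}$, let $\boldsymbol K_j$ be the matrix $\boldsymbol K^+$ of Proposition 2 for $(\boldsymbol K_{j-1},k_{j-1})$ and $\omega_j$. Condition (i) holds for $j=1$, and condition (ii) holds for $j\ge2$. The norm bound persists because at most $Bm$ snapshots are used in total.

Let $\mathbb P_j$ be the law of $(\boldsymbol u,\mathcal D_j)$ under $\mathcal H_1$. Let $\mathbb Q_j$ be the law in which $\mathcal D_j$ is generated under $\mathcal H_0$ and then $\boldsymbol u\sim\pi_{\boldsymbol K_j}$. We have $\mathbb P_0=\mathbb Q_0$.

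Suppose that $\mathbb P_{j-1}\lhd\mathbb Q_{j-1}$. Extend both laws by the true conditional law of stage $j$ given $(\boldsymbol u,\mathcal D_{j-1})$. This gives $\mathbb P_j\lhd\tilde{\mathbb Q}_j$, where $\tilde{\mathbb Q}_j$ is the extension of $\mathbb Q_{j-1}$. Given $\mathcal D_{j-1}$, the laws $\tilde{\mathbb Q}_j$ and $\mathbb Q_j$ are the laws $\mathbb P$ and $\mathbb Q$ of Proposition 2. Its constants are uniform, so integrating over $\mathcal D_{j-1}$ yields $\tilde{\mathbb Q}_j\lhd\mathbb Q_j$.

By induction, $\mathbb P_L\lhd\mathbb Q_L$. The data marginal of $\mathbb Q_L$ is the law under $\mathcal H_0$, which proves the first assertion. The second follows from $\mathbb E_{\mathbb Q_L}[m|\boldsymbol b^H\boldsymbol u|^2]\le1/\delta$, Markov's inequality, and (13). ∎

*Proof of Theorem 1(b):* By continuity, choose $\theta_1>\theta$ with $\rho\theta_1^2/\theta^2<T_L(\theta_1)$. Apply Theorem 2 with $\theta_1$ to the event $\{\hat d\ge1\}$. The strength $\theta_1\|\boldsymbol u\|^2$ exceeds $\theta$ w.h.p., so the model under $\mathcal H_1$ belongs w.h.p. to $\mathcal C(\theta)$. The average probability of missed detection tends to one, and hence so does its supremum over the single-source models in the class. ∎

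## V. Numerical Results

Table II lists the factor $1/T_L(\theta)$ by which feedback reduces the number of samples. The entries are evaluations of (10), not simulation results.

**TABLE II. Optimal Saving Relative to (1)**

| | $L=1$ | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|---|
| $\theta\to0$ | 1 | 3.46 | 6.49 | 9.81 |
| $\theta=1$ | 1 | 7.10 | 17.4 | 29.7 |
| $\theta=3$ | 1 | 19.6 | 59.2 | 108 |

For large $\theta$, (10) gives $T_2(\theta)\sim\theta^{-2}$. One round of feedback thus changes the dependence of the threshold on the strength from $\theta^{-2}$ to $\theta^{-4}$.

Approaching the optimal values requires small $\varepsilon_j$, and therefore a large $B$. A substantial gain is already available with few snapshots. Record $\alpha m$ full snapshots, with $\alpha<1$, and use their span as the second beamspace. By (16) below, a strength $\vartheta$ becomes $\alpha\vartheta(1+\vartheta)/(1+\alpha\vartheta)$. For $\theta=3$ and $\alpha=0.01$, the second stage then succeeds with $0.74m$ snapshots. The total is $0.0174m^2$ samples, compared with $0.111m^2$ in (1).

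## VI. Conclusion

For unstructured steering vectors, fixed $\theta$ and $L$, boundedly many sources, and $\mathcal O(m)$ snapshots, consistent source enumeration requires exactly $T_L(\theta)m^2/\theta^2$ samples to first order. The eigenvalue detection limit is the case $L=1$, and the threshold falls to an arbitrarily small fraction of it as $L$ grows. Retaining the top sample eigenvectors is optimal at every stage. The lower bound does not cover a number of stages that grows with $m$, superlinearly many snapshots, or a known array manifold.

## Appendix A
## Proof of Proposition 1

We first derive the limiting spectral measure of $\boldsymbol S$ in the signal directions. It is known [8], [17], [18], but we need uniformity over all strengths.

Rotate so that $\boldsymbol U$ consists of the first $d$ coordinate vectors. The first $d$ rows of the data matrix are $(\boldsymbol I+\boldsymbol\Theta)^{1/2}\boldsymbol\Xi$, and the remaining rows form $\boldsymbol X_2$. Here, $\boldsymbol\Xi$ and $\boldsymbol X_2$ are independent standard complex Gaussian matrices. For nonreal $z$, the Schur complement formula gives
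$$\boldsymbol U^H(\boldsymbol S-z)^{-1}\boldsymbol U=-\frac1z\big[\boldsymbol I+(\boldsymbol I+\boldsymbol\Theta)^{1/2}\boldsymbol\Gamma(\boldsymbol I+\boldsymbol\Theta)^{1/2}\big]^{-1},$$
where $\boldsymbol\Gamma=n^{-1}\boldsymbol\Xi(\boldsymbol X_2^H\boldsymbol X_2/n-z)^{-1}\boldsymbol\Xi^H$.

Let $\mu_\gamma$ be the Marchenko–Pastur law, and let $s(z)$ be the Stieltjes transform of $(1-\gamma)\delta_0+\gamma\mu_\gamma$. It satisfies $z=-1/s+\gamma/(1+s)$ [24]. The Marchenko–Pastur theorem and the concentration of Gaussian quadratic forms give $\boldsymbol\Gamma\to s(z)\boldsymbol I$ in probability.

Factor $(\boldsymbol I+\boldsymbol\Theta)^{1/2}$ out of the bracket on both sides. As $\mathrm{Im}\,s(z)\ne0$, the matrix $(\boldsymbol I+\boldsymbol\Theta)^{-1}+s(z)\boldsymbol I$ has a uniformly bounded inverse. Therefore, uniformly in $\boldsymbol\Theta$,
$$\boldsymbol U^H(\boldsymbol S-z)^{-1}\boldsymbol U=\mathrm{diag}\Big(\frac{-1}{z(1+(1+\Theta_{ii})s(z))}\Big)+o_P(1).$$
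Let $\nu_t$ be the probability measure with Stieltjes transform $-1/[z(1+(1+t)s(z))]$. Resolvents span a dense subspace of $C_0(\mathbb R)$. Hence, for continuous compactly supported $f$,
$$\boldsymbol U^Hf(\boldsymbol S)\boldsymbol U=\mathrm{diag}\Big(\int f\,d\nu_{\Theta_{ii}}\Big)+o_P(1). \tag{14}$$

Inside the Marchenko–Pastur bulk, $|s|^2=1/\lambda$ and $2\,\mathrm{Re}\,s=-(\lambda+1-\gamma)/\lambda$. Stieltjes inversion then gives
$$\frac{d\nu_t}{d\mu_\gamma}(\lambda)=\Big[\frac{(1-t/\sqrt\gamma)^2}{1+t}+\frac{t(\lambda_+-\lambda)}{\gamma(1+t)}\Big]^{-1}. \tag{15}$$
For $t>\sqrt\gamma$, the pole at $s=-1/(1+t)$ produces an atom at $(1+t)(1+\gamma/t)>\lambda_+$ with mass $(1-\gamma/t^2)/(1+\gamma/t)$. Both its location and its mass increase with $t$. For $\gamma>1$, the value $s(0)=1/(\gamma-1)$ gives an isolated atom
$$\nu_t(\{0\})=\frac{\gamma-1}{\gamma+t}. \tag{16}$$

*Part (a):* Put $x=(1+\vartheta)/(1-\omega)^2$ and $t_1=2\sqrt\gamma-\vartheta>\sqrt\gamma$. For $t\in[\vartheta,t_1]$, the bracket in (15) is at most $1/x+(\lambda_+-\lambda)/\gamma$. For $t>t_1$, the atom above $\lambda_+$ has mass at least some $a_1>0$.

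Choose $\lambda'<\lambda_+$ sufficiently close to $\lambda_+$, and put $\varepsilon'=\mu_\gamma((\lambda',\infty))$, so that in particular $x\varepsilon'\le a_1$. Then
$$\nu_t((\lambda',\infty))\ge(1-\eta/3)\,x\varepsilon'\qquad\text{for all }t\ge\vartheta.$$
Next, choose $\lambda''<\lambda'$ and $\varepsilon>\mu_\gamma((\lambda'',\infty))$ with $(1-\eta/2)\varepsilon\le(1-\eta/3)\varepsilon'$.

By interlacing with $\boldsymbol X_2\boldsymbol X_2^H/n$, w.h.p. at most $\lfloor\varepsilon D\rfloor$ eigenvalues of $\boldsymbol S$ exceed $\lambda''$. Take a continuous compactly supported $f$ with values in $[0,1]$ that equals one on $[0,\lambda'']$ and vanishes above $\lambda'$. Then $\boldsymbol I-\boldsymbol\Pi\preceq f(\boldsymbol S)$, and (14) gives (6).

*Part (b):* The largest eigenvalue of $\boldsymbol X_2\boldsymbol X_2^H/n$ tends to $\lambda_+$ [24]. By interlacing, $\hat\tau\to1$, and w.h.p. at most $d$ eigenvalues exceed $\lambda_0\hat\tau$. Apply (14) to a cutoff that equals one up to slightly above $\lambda_0$ and vanishes before $(1+\vartheta)(1+\gamma/\vartheta)$. The atoms show that $\boldsymbol U^H\boldsymbol\Pi\boldsymbol U\succeq a\boldsymbol I_d$ w.h.p. In particular, $\boldsymbol\Pi$ has rank at least $d$. ∎

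## Appendix B
## Spectrum of the Updated Precision Matrix

We work under the assumptions of Proposition 2. In this appendix and the next, all constants and asymptotic statements depend only on $\theta,B,\delta$. Put
$$\boldsymbol G=\boldsymbol K^{-1},\qquad q_t=\frac{\mathrm{tr}(\boldsymbol P_t\boldsymbol G)}m,\qquad a_t=\frac\theta{1+\theta q_t},$$
$$\boldsymbol K'=\boldsymbol K+\frac1m\sum_t\big(\theta\boldsymbol P_t-a_t\boldsymbol y_t\boldsymbol y_t^H\big). \tag{17}$$
Each of the conditions (i) and (ii) implies
$$c\|\boldsymbol G\|^2\le1-\delta. \tag{18}$$

*Lemma 1:* Under pure noise, $(\boldsymbol K',k')$ is admissible w.h.p. Moreover, with $q'_t=\mathrm{tr}(\boldsymbol P_t\boldsymbol K'^{-1})/m$, we have $\sum_t|q'_t-q_t|=\mathcal O_P(1)$.

*Proof:* We compare $\boldsymbol K'$ with the update of a less concentrated prior.

*Step 1: Use of the invariant.* Put
$$z=k(1-\omega),\qquad\boldsymbol H=(\boldsymbol K-z)^{-1}-\boldsymbol K^{-1},\qquad h_*=\frac z{k(k-z)}=\frac{1-\omega}{k\omega},$$
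and $\Delta_t=\theta\,\mathrm{tr}(\boldsymbol P_t\boldsymbol H)/m$. We claim that $\Delta_t<1$ and
$$\frac{\Delta_t}{1-\Delta_t}\le\frac{\theta r_t}m\,h_*. \tag{19}$$

An eigenvalue $\kappa>k$ of $\boldsymbol K$ gives the eigenvalue $h=z/(\kappa(\kappa-z))\in(0,h_*)$ of $\boldsymbol H$. The function $f(h)=h/(1-h/h_*)$ is convex and positive on this interval, and
$$f(h)=\frac z{(\kappa-k)(\kappa+k-z)}\le\frac k{(\kappa-k)\kappa}.$$
Hence $\theta\,\mathrm{tr}f(\boldsymbol H)/m\le\Psi_{\boldsymbol K}(k)\le1$.

Let $\bar h=\mathrm{tr}(\boldsymbol P_t\boldsymbol H)/r_t$. Jensen's inequality gives
$$r_tf(\bar h)\le\mathrm{tr}(\boldsymbol P_tf(\boldsymbol H))\le m/\theta.$$
Since $\Delta_t=\theta r_t\bar h/m$, this says that $\Delta_t\le1-\bar h/h_*$, which proves (19).

In case (i), the bound improves by a factor $k^2$. There, $\boldsymbol H=h\boldsymbol I$ with $h=z/(1-z)$, and $\Delta_t\le\theta h<1$. Thus
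$$\frac{\Delta_t}{1-\Delta_t}\le\frac{\theta r_t}m\cdot\frac h{1-\theta h}=\frac{\theta r_t}m\,k^2h_*.$$

Define $\theta_t=\theta/(1-\Delta_t)$. Summing over $t$, in both cases we obtain $m^{-1}\sum_t(\theta_t-\theta)\le(\omega^2-\delta)k^2h_*$. Therefore,
$$z-\frac1m\sum_t(\theta_t-\theta)\ \ge\ k(1-\omega)^2+\delta k^2h_*\ \ge\ k'+\delta^3. \tag{20}$$

*Step 2: Linearization.* Let $\boldsymbol Y=m^{-1/2}[\boldsymbol y_1,\dots,\boldsymbol y_n]$, and set
$$\boldsymbol X=\begin{bmatrix}\boldsymbol0&\boldsymbol Y\\\boldsymbol Y^H&\boldsymbol0\end{bmatrix}=\sum_ig_i\boldsymbol A_i,\qquad\boldsymbol J=\begin{bmatrix}\boldsymbol I_m&\boldsymbol0\\\boldsymbol0&\boldsymbol0\end{bmatrix}.$$
The $g_i$ are independent standard real Gaussian variables, namely, the normalized real and imaginary parts of the samples. The $\boldsymbol A_i$ are Hermitian, with $\mathrm{tr}(\boldsymbol A_i\boldsymbol A_j)=\delta_{ij}/m$.

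The map $\Phi(\boldsymbol Z)=\sum_i\boldsymbol A_i\boldsymbol Z\boldsymbol A_i$ acts on block-diagonal matrices by
$$\Phi\big(\boldsymbol Z'\oplus\mathrm{diag}(\zeta_t)\big)=\Big(\frac1m\sum_t\zeta_t\boldsymbol P_t\Big)\oplus\mathrm{diag}\Big(\frac{\mathrm{tr}(\boldsymbol P_t\boldsymbol Z')}m\Big). \tag{21}$$
In particular, $\|\Phi(\boldsymbol I)\|\le\max\{1,B\}$. For $\boldsymbol Z\succ0$, put $\mathcal L(\boldsymbol Z)=\boldsymbol Z^{-1}+\Phi(\boldsymbol Z)-\boldsymbol X$. We use
$$\boldsymbol Z_0=\boldsymbol G\oplus\theta\boldsymbol I_n,\qquad\boldsymbol Z_1=(\boldsymbol K-z)^{-1}\oplus\mathrm{diag}(\theta_t).$$

The lower right block of $\mathcal L(\boldsymbol Z_0)$ is $\mathrm{diag}(1/a_t)$, and the Schur complement of this block is $\boldsymbol K'$. By the choice of $\theta_t$, the matrix $\mathcal L(\boldsymbol Z_1)$ has the same lower right block. The upper left blocks differ by $z\boldsymbol I-m^{-1}\sum_t(\theta_t-\theta)\boldsymbol P_t$. Thus, (20) gives
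$$\mathcal M:=\mathcal L(\boldsymbol Z_0)-k'\boldsymbol J\ \succeq\ \mathcal L(\boldsymbol Z_1)+\delta^3\boldsymbol J. \tag{22}$$

*Step 3: The free model.* Let $l_i$ be the creation operators on the full Fock space with vacuum vector $\Omega$, so that $l_i^*l_j=\delta_{ij}$ and $l_i^*\Omega=0$. The operators $l_i+l_i^*$ form a free semicircular family [25]. A subscript "fr" indicates that $\boldsymbol X$ is replaced by $\boldsymbol l+\boldsymbol l^*$, where $\boldsymbol l=\sum_i\boldsymbol A_i\otimes l_i$. Let $\mathbb E_\Omega$ denote compression to $\mathbb C^{m+n}\otimes\Omega$. The difference of the two sides of (22) is deterministic, so (22) also holds in the free model.

Since $\boldsymbol l^*\boldsymbol Z\boldsymbol l=\Phi(\boldsymbol Z)$, we have
$$\mathcal L_{\rm fr}(\boldsymbol Z)=(\boldsymbol Z^{-1/2}-\boldsymbol Z^{1/2}\boldsymbol l)^*(\boldsymbol Z^{-1/2}-\boldsymbol Z^{1/2}\boldsymbol l). \tag{23}$$
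The range of $\boldsymbol l$ has no vacuum component. Hence, if $\xi_\Omega$ is the vacuum component of $\xi$,
$$\langle\xi,\mathcal L_{\rm fr}(\boldsymbol Z)\xi\rangle\ge\xi_\Omega^H\boldsymbol Z^{-1}\xi_\Omega\ge0. \tag{24}$$

Write $\xi=(\xi_1,\xi_2)$ according to the two blocks. By (22) and (24),
$$\langle\xi,\mathcal M_{\rm fr}\xi\rangle\ge\delta^3\|\xi_1\|^2.$$
The operator $\mathcal M_{\rm fr}$ has bounded norm, and its lower right block is at least $1/\theta$. So we also have
$$\langle\xi,\mathcal M_{\rm fr}\xi\rangle\ge\frac{\|\xi_2\|^2}{2\theta}-C\|\xi_1\|^2.$$
A convex combination of these bounds gives a constant $g_*\in(0,1)$ with
$$\mathcal L_{\rm fr}(\boldsymbol Z_0)\succeq\mathcal M_{\rm fr}\succeq g_*\boldsymbol I.$$

Next, we show that
$$\mathbb E_\Omega\,\mathcal M_{\rm fr}^{-1}\preceq\boldsymbol Z_1,\qquad\mathbb E_\Omega\,\mathcal L_{\rm fr}(\boldsymbol Z_0)^{-1}=\boldsymbol Z_0. \tag{25}$$
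The inequality follows from (22) and (24), because
$$\boldsymbol b^H(\mathbb E_\Omega\mathcal M_{\rm fr}^{-1})\boldsymbol b=\sup_\xi\big\{2\,\mathrm{Re}\,\boldsymbol b^H\xi_\Omega-\langle\xi,\mathcal M_{\rm fr}\xi\rangle\big\}\le\boldsymbol b^H\boldsymbol Z_1\boldsymbol b.$$

For the equality, put $\boldsymbol l_0=\boldsymbol Z_0^{1/2}\boldsymbol l\boldsymbol Z_0^{1/2}$. Then $\|\boldsymbol l_0^p\|^2=\|\Phi_0^p(\boldsymbol I)\|$, where
$$\Phi_0(\boldsymbol Z)=\boldsymbol Z_0^{1/2}\Phi(\boldsymbol Z_0^{1/2}\boldsymbol Z\boldsymbol Z_0^{1/2})\boldsymbol Z_0^{1/2}.$$
By (21), each block of $\Phi_0(\boldsymbol Z)$ depends only on the other block of $\boldsymbol Z$. Two applications multiply the norm of the upper left block by at most $c\|\boldsymbol G\|^2$. By (18), $\boldsymbol l_0$ therefore has spectral radius less than one. Equation (23) now gives
$$\mathcal L_{\rm fr}(\boldsymbol Z_0)^{-1}=\boldsymbol Z_0^{1/2}(1-\boldsymbol l_0)^{-1}(1-\boldsymbol l_0^*)^{-1}\boldsymbol Z_0^{1/2}.$$
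The operator $(1-\boldsymbol l_0^*)^{-1}$ fixes $\mathbb C^{m+n}\otimes\Omega$ pointwise, which completes the proof of (25).

*Step 4: Return to the random matrix.* We use [19, Theorems 2.1 and 2.8]. Let $\mathcal N=\mathcal N_0-\sum_ig_i\boldsymbol A_i$ be a $p\times p$ matrix with deterministic Hermitian coefficients. Put
$$\sigma^2=\Big\|\sum_i\boldsymbol A_i^2\Big\|,\qquad\upsilon^2=\sup_{\|\boldsymbol M\|_F\le1}\sum_i|\mathrm{tr}(\boldsymbol A_i\boldsymbol M)|^2.$$
The cited theorems give the following two facts.

1. With probability at least $1-e^{-t^2}$, every eigenvalue of $\mathcal N$ lies within $C\{(\upsilon\sigma)^{1/2}(\log p)^{3/4}+\upsilon t\}$ of the spectrum of $\mathcal N_{\rm fr}$, where $C$ is universal.
2. For nonreal $\zeta$, $\|\mathbb E(\mathcal N-\zeta)^{-1}-\mathbb E_\Omega(\mathcal N_{\rm fr}-\zeta)^{-1}\|\le\upsilon^2\sigma^2|\mathrm{Im}\,\zeta|^{-5}$.

Here, $p\le(1+B)m$, $\sigma=\mathcal O(1)$, and $\upsilon^2\le1/m$. By the first fact with $t=m^{1/4}$, the event $\mathcal E=\{\mathcal M\succeq(g_*/2)\boldsymbol I\}$ holds w.h.p. On this event, $\boldsymbol K'\succ k'\boldsymbol I$.

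Let $\mathcal N$ be either $\mathcal M$ or $\mathcal L(\boldsymbol Z_0)$. For deterministic $\boldsymbol T$ with $\|\boldsymbol T\|\le1$, put
$$\varphi(\zeta)=\mathrm{tr}\,\boldsymbol T\big[(\mathcal N-\zeta)^{-1}-\mathbb E_\Omega(\mathcal N_{\rm fr}-\zeta)^{-1}\big].$$
The second fact gives $|\mathbb E\varphi(\zeta)|\le C|\mathrm{Im}\,\zeta|^{-5}$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\varphi(\zeta)\le\upsilon^2p\,|\mathrm{Im}\,\zeta|^{-4}$. Thus $\mathbb E|\varphi(\zeta)|\le C|\mathrm{Im}\,\zeta|^{-5}$ on the circle $|\zeta|=R:=g_*/4$.

On $\mathcal E$, the function $\varphi$ is analytic in $|\zeta|<2R$. So $\varphi(0)$ is the average of $\varphi(\zeta)(1-\zeta^2/R^2)^5$ over this circle. As $|1-\zeta^2/R^2|=2|\mathrm{Im}\,\zeta|/R$ there, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal E}|\varphi(0)|\big]\le C. \tag{26}$$

The upper left blocks of $\mathcal L(\boldsymbol Z_0)^{-1}$ and $\mathcal M^{-1}$ are $\boldsymbol K'^{-1}$ and $(\boldsymbol K'-k')^{-1}$, respectively. Taking $\boldsymbol T=\boldsymbol P_t\oplus\boldsymbol0$ in (26) and using (25) gives
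$$\mathbb E\big[\mathbf 1_{\mathcal E}|q'_t-q_t|\big]\le C/m.$$
Summing over $t\le Bm$ proves the second assertion of the lemma.

Taking $\boldsymbol T=\boldsymbol J$ for both matrices gives
$$\Psi_{\boldsymbol K'}(k')\le\Psi_{\boldsymbol K}(z)+\mathcal O_P(1/m).$$
The function $\Psi_{\boldsymbol K}$ is convex and vanishes at zero, so $\Psi_{\boldsymbol K}(z)\le z/k\le1-\delta$. Hence $(\boldsymbol K',k')$ is admissible w.h.p. ∎

## Appendix C
## Proof of Proposition 2

Set $\boldsymbol K^+=\boldsymbol K'$ if $(\boldsymbol K',k')$ is admissible, and $\boldsymbol K^+=\boldsymbol I$ otherwise. Admissibility is then automatic, and the norm bound follows from (17). It remains to prove $\mathbb P\lhd\mathbb Q$. Note that the $\boldsymbol y$-marginal of $\mathbb Q$ is the noise-only law.

*Step 1: The data marginal.* Under $\mathbb P$, write $\boldsymbol y_t=\boldsymbol P_t(\sqrt\theta s_t\boldsymbol u+\boldsymbol w_t)$, with independent $s_t\sim\mathcal{CN}(0,1)$. Let $\Lambda_{\boldsymbol u,s}$ be the likelihood ratio against pure noise, given $(\boldsymbol u,s)$. Then
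$$\mathbb E_{\mathbb Q}[\Lambda_{\boldsymbol u,s}\Lambda_{\boldsymbol u',s'}]=\exp\Big(2\theta\,\mathrm{Re}\sum_t\bar s_ts'_t\,\boldsymbol u^H\boldsymbol P_t\boldsymbol u'\Big).$$
Averaging over $s'$ gives $\exp(\theta^2\sum_t|s_t|^2|\boldsymbol u^H\boldsymbol P_t\boldsymbol u'|^2)$. Averaging next over $\boldsymbol u'\sim\pi_{\boldsymbol K}$ gives $\det(\boldsymbol I-\boldsymbol M)^{-1}$ for a positive semidefinite matrix $\boldsymbol M$ with trace
$$\chi=\frac{\theta^2}m\sum_t|s_t|^2\,\boldsymbol u^H\boldsymbol P_t\boldsymbol G\boldsymbol P_t\boldsymbol u,$$
provided that $\chi<1$. In that case, $\det(\boldsymbol I-\boldsymbol M)^{-1}\le(1-\chi)^{-1}$.

By (18), $\mathbb E\chi\le c\|\boldsymbol G\|^2\le1-\delta$. The conditional variance of $\chi$ given $\boldsymbol u$ has mean $\mathcal O(n/m^2)$. Its conditional mean is a quadratic form in $\boldsymbol u$ with a bounded matrix, and so has variance $\mathcal O(1/m)$. Hence $\chi\le1-\delta/2$ w.h.p.

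The mixture of the $\Lambda_{\boldsymbol u,s}$, truncated to this event, has second moment at most $2/\delta$ under $\mathbb Q$. By the Cauchy–Schwarz inequality, every event $E$ determined by $\boldsymbol y$ satisfies
$$\mathbb P(E)\le o(1)+\sqrt{2\,\mathbb Q(E)/\delta}. \tag{27}$$
In particular, Lemma 1 implies that $\boldsymbol K^+=\boldsymbol K'$ w.h.p. under both laws.

*Step 2: Gaussian approximation of the likelihood.* Put $p_t=\|\boldsymbol P_t\boldsymbol u\|^2$. The log-likelihood ratio of snapshot $t$ given $\boldsymbol u$, and its quadratic approximation, are
$$\ell_t=\frac{\theta|\boldsymbol u^H\boldsymbol y_t|^2}{1+\theta p_t}-\log(1+\theta p_t),$$
$$\tilde\ell_t=a_t|\boldsymbol u^H\boldsymbol y_t|^2-\theta(p_t-q_t)-\log(1+\theta q_t).$$
Let $e_t=a_t(p_t-q_t)$, so that $1+e_t=(1+\theta p_t)/(1+\theta q_t)$. Direct subtraction gives
$$\ell_t-\tilde\ell_t=[e_t-\log(1+e_t)]+\theta q_te_t-a_t|\boldsymbol u^H\boldsymbol y_t|^2\frac{e_t}{1+e_t}. \tag{28}$$

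Write $\mathcal R=\sum_t(\ell_t-\tilde\ell_t)$. When $\boldsymbol K^+=\boldsymbol K'$, (17) shows that
$$\pi_{\boldsymbol K}(\boldsymbol u)\,e^{\sum_t\tilde\ell_t}=Z(\boldsymbol y)\,\pi_{\boldsymbol K'}(\boldsymbol u)$$
for a factor $Z(\boldsymbol y)>0$. On this event,
$$\frac{d\mathbb P}{d\mathbb Q}=Z(\boldsymbol y)\,e^{\mathcal R}. \tag{29}$$
It suffices to show that both factors are bounded above in $\mathbb P$-probability.

*Step 3: The remainder.* Put $\xi_t=|\boldsymbol u^H\boldsymbol y_t|^2/(1+\theta p_t)$. Under $\mathbb P$, given $\boldsymbol u$, these variables are independent and exponential with means $p_t$. The last two terms of (28) equal
$$-\theta e_t(p_t-q_t)-\theta e_t(\xi_t-p_t),$$
and the first of these is nonpositive. Also, $1+e_t\ge1/(1+\theta/\delta)$, so that $e_t-\log(1+e_t)\le Ce_t^2$. Therefore,
$$\mathcal R\le C\sum_te_t^2-\theta\sum_te_t(\xi_t-p_t).$$
Since $\mathbb Ep_t=q_t$ and $\mathrm{Var}\,p_t\le r_t\|\boldsymbol G\|^2/m^2$, we have $\mathbb E\sum_te_t^2\le c\|\boldsymbol G\|^2\le1$. Given $\boldsymbol u$, the second sum has mean zero and variance at most $\|\boldsymbol u\|^4\sum_te_t^2$. Thus $\mathcal R\le\mathcal O_P(1)$ under $\mathbb P$.

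*Step 4: The normalizing factor.* We first work under pure noise. Let $\Lambda(\boldsymbol y)$ be the marginal likelihood ratio. It has mean one, so $\Lambda=\mathcal O_P(1)$. By (29) and Jensen's inequality,
$$\log Z\le\log\Lambda-\int\mathcal R\,d\pi_{\boldsymbol K'}.$$
The bracket in (28) is nonnegative, and $e_t/(1+e_t)\le e_t$. Hence
$$\ell_t-\tilde\ell_t\ge e_t\big(\theta q_t-a_t|\boldsymbol u^H\boldsymbol y_t|^2\big).$$
With $\boldsymbol G'=\boldsymbol K'^{-1}$, the Gaussian fourth-moment formula shows that the $\pi_{\boldsymbol K'}$-mean of the right-hand side is
$$a_t(q'_t-q_t)\Big(\theta q_t-\frac{a_t\boldsymbol y_t^H\boldsymbol G'\boldsymbol y_t}m\Big)-\frac{a_t^2\,\boldsymbol y_t^H\boldsymbol G'\boldsymbol P_t\boldsymbol G'\boldsymbol y_t}{m^2}.$$

W.h.p., $\|\boldsymbol G'\|\le1/k'\le\delta^{-3}$ and $\max_t\|\boldsymbol y_t\|^2\le2m$. The displayed mean is then at least $-C|q'_t-q_t|-C/m$. Summing over $t$ and using Lemma 1 gives $\log Z\le\mathcal O_P(1)$ under pure noise. By (27), the same holds under $\mathbb P$.

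Consequently, for each $\epsilon>0$, there is $M$ such that, for large $m$, the event $\{\boldsymbol K^+=\boldsymbol K',\ Ze^{\mathcal R}\le M\}$ has $\mathbb P$-probability at least $1-\epsilon$. Together with (29), this gives (13). ∎
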